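# What Is a Label Worth? Trading Reversibility Labels for Resets in Autonomous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns among irreversible states can ask for two kinds of help: a reset, or a label saying whether a visited state was reversible. We determine how many resets the labels save. Consider a finite MDP with $n$ states in which $b$ state-action pairs can leave the reversible set. We give an algorithm that uses no labels and, with high probability, learns an $\varepsilon$-optimal policy within $2^b-1$ resets, regardless of $n$, the horizon and $\varepsilon$. This number is exactly optimal. With $\kappa\log_2 n$ labels, for non-integer $\kappa<b$ and large $n$, the optimal number of resets is $2^{b/\lceil\kappa\rceil}$ up to factors polynomial in $b$. Labels therefore pay off in whole binary searches: a fraction of a search saves only a constant factor, while one full search halves the exponent.

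## 1 Introduction

A reinforcement learning (RL) agent that trains on its own will sometimes make a mistake it cannot undo. A robot that drops its tool out of reach must wait for a person to return it. While there, the person could also tell the robot when things went wrong. Xie, Tajwar, Sharma and Finn [18] built their algorithm PAINT around this second kind of help. At each reset, PAINT locates the first irreversible state of the trial by binary search, and in their experiments it needs far fewer resets than methods without labels.

This leaves open whether the labels are necessary. An agent without labels can eventually notice that it is stuck. However, the fatal action may lie arbitrarily far back, and the irreversible region may be large and full of actions worth trying. It is not clear that such an agent has any guarantee that is independent of the size of the environment.

We show that it does, and that the governing quantity is the number $b$ of state-action pairs that can leave the reversible set. Our algorithm, **CO**unting **UN**reversed **T**ransitions (COUNT), charges an action for each of its transitions that the agent has not yet seen how to undo, and prefers actions with small charges. We then give a labeling routine that finds many mistakes for the price of about one binary search, and prove lower bounds for both. For deterministic MDPs with $n$ large relative to $b$, the results are as follows. The upper bounds extend to stochastic MDPs.

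| Label budget | Optimal number of resets |
|---|---|
| none | exactly $2^b-1$ (worst case) |
| at most $\log_2 n-b-4$ | $\Theta(2^b)$ (expected) |
| $\kappa\log_2 n$, non-integer $\kappa<b$ | $2^{b/\lceil\kappa\rceil}$ up to $\mathrm{poly}(b)$ factors (expected) |
| $b\lceil\log_2 n\rceil$ | at most $b$ |

One binary search per reset is thus optimal, up to a constant factor, for an agent that must finish in $O(b)$ resets. If $\mathrm{poly}(b)$ resets are acceptable, the labels can be cut by a factor of order $\log b$, and by no more.

## 2 Related Work

**Autonomous and reversibility-aware RL.** Our setting is that of Xie et al. [18], who extend the formalism of Sharma et al. [17]. Their theory bounds the loss from planning with an inaccurate reversibility classifier, and does not bound the number of resets. Leave No Trace [9] and the self-supervised method of Grinsztajn et al. [12] avoid irreversible states without labels, also without such a bound.

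**Guarantees on resets and unsafe actions.** The closest guarantee is that of Nguyen and Cheng [15], who obtain $\tilde O(\sqrt{d^3H^4K})$ regret and resets over $K$ episodes of length $H$ in $d$-dimensional linear MDPs. Castellano et al. [5] identify all unsafe pairs in finite expected time. Both observe a failure signal, and in tabular problems their bounds grow with the number of states. Our reset bounds need no such signal and have no such dependence, although they do not control regret between resets. Bennett et al. [3] and Plaut et al. [16] use safety queries or a mentor to avoid harm altogether, whereas we allow mistakes and count them.

**Exploring unknown graphs.** Classical results on directed exploration count steps in strongly connected graphs [1, 8]. Several of our ingredients come from nearby work: choosing the least-used edge [7], merging components as they are discovered [4], and using a lower bound on transition probabilities to decide how long to wait [2]. Our group test uses the increasing-minimum-cut argument from the study of important separators [6, 14]. A tree with one good leaf is a standard hard instance [13]. To our knowledge, the size-independent reset bound and the trade-off with labels are new.

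## 3 Counting Supervision in Irreversible Environments

Consider an MDP with at most $n$ states, at most $A$ actions per state, rewards $r(s,a)\in[0,1]$ and discount $\gamma<1$. Every nonzero transition probability is at least $p$. The agent knows $n,A,p,\gamma$ and observes its state, available actions and rewards.

The initial distribution is supported on one strongly connected component $R$ of the transition graph, and every state is reachable from $R$. States in $R$ are *reversible*. The others are *irreversible*, and none of them leads back to $R$. A pair $(s,a)$ with $s\in R$ is *risky* if it leaves $R$ with positive probability, and *safe* otherwise. There are at most $b$ risky pairs. We make two assumptions.

1. Some optimal policy never leaves $R$.
2. $R$ is strongly connected using safe pairs alone.

The first is made in [18]. The second says that recovering from a reversible state does not require luck. It holds automatically under deterministic dynamics.

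A *trial* starts from the initial distribution and ends, after finitely many steps, when the agent requests a reset. At the end of trial $j+1$, having used $j$ resets, the agent reports a stationary policy $\pi_j$. During the reset it may ask whether states it has visited belong to $R$, at a cost of one *label* each.

Write $J$ for the expected discounted return and $J^*$ for its optimum. We measure

$$N_\varepsilon=\min\Big\{N:\ J^*-J(\pi_j)\le \tfrac{\varepsilon}{1-\gamma}\ \text{ for all } j\ge N\Big\}.$$

The intervention-efficiency of [18] is $\mathbb I=\sum_{j\ge0}(J^*-J(\pi_j))$, so $\mathbb I\le N_0/(1-\gamma)$. Neither measure charges for steps taken between resets.

## 4 Preliminaries

The reversible states of a trial form a prefix of it, which is why PAINT can use binary search. Applied to the distinct states of a trial in order of first visit, the search costs at most $\lceil\log_2 n\rceil$ labels. We also use two classical facts.

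**Weighted search [11].** Given ordered positions with positive weights $w_i$ summing to $W$, there is a binary search that identifies position $i$ using at most $\log_2(W/w_i)+2$ comparisons.

**Closest minimum cut [10].** Among the minimum cuts of a flow network, there is one whose source side is contained in the source side of every other.

## 5 Counting Unreversed Transitions for Autonomous Reinforcement Learning

Section 5.1 describes the agent without labels. Section 5.2 shows how to review a batch of its failures cheaply, and Section 5.3 combines the two. Proofs are in Appendix A.

### 5.1 Avoiding Irreversible States without Labels

The agent keeps a directed multigraph $G$ of all transitions it has made, excluding resets. We write $s\leadsto s'$ if $G$ has a path, possibly empty, from $s$ to $s'$. The *current component* is the strongly connected component of $G$ containing the current state. The *count* of a pair is

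$$c(s,a)=\#\{\text{recorded transitions }(s,a,s')\text{ with } s'\not\leadsto s\},$$

with multiplicity. Counts can decrease, since finding a way back cancels a charge.

> **Algorithm 1: trial $i$ of COUNT**
>
> 1. Set the level $\theta=0$.
> 2. Run a *stage*. For up to $L$ steps, play uniformly among the *allowed* actions, those with count at most $\theta$. Stop if no action is allowed. Also stop as soon as a transition is new to $G$ or leaves the current component, and in that case call the stage *eventful*. All other stages are *quiet*.
> 3. After an eventful stage, set $\theta=0$. After a quiet stage, increase $\theta$ by one.
> 4. If $\theta=i$, report a policy and request a reset. Otherwise go to step 2.

The reported policy is planned on the pairs that have been played at least $m$ times. Appendix A.1 specifies this rule and the parameters $m$ and $L$. A *sweep* is a quiet stage in which every safe pair is played at least $m$ times. After a sweep, the agent has all the data it needs.

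Under deterministic dynamics no waiting is needed. Call a pair at the current component a *frontier pair* if it is untried or leads out of the component. The *deterministic variant* follows a shortest path inside the component to a frontier pair of least count and plays it. It requests a reset when there is no frontier pair. Here $m=1$, and a sweep is the moment at which the last untried safe pair is tried.

**Theorem 5.1.** *Let $\varepsilon,\delta\in(0,1)$. Without labels and without knowing $b$, COUNT satisfies*

$$N_\varepsilon\le 2^b-1$$

*with probability at least $1-\delta$. Under deterministic dynamics, the deterministic variant always has $N_0\le2^b-1$, and its first $i$ trials take at most $n(nA+i)$ steps.*

The reason is that the agent repeats a mistake only when some safe alternative looks at least as bad.

**Lemma 5.2.** *With probability at least $1-\delta/2$, and always for the deterministic variant, the following hold until the first sweep.*

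*(a) Every completed trial ends outside $R$.*

*(b) Whenever a risky pair $e$ is played with $c(e)\ge1$, some safe pair $f$ at the current component has $c(f)\ge c(e)$.*

Part (a) already gives the last row of the table. Run one trial, locate its exit from $R$ by binary search, delete that pair, and restart. A sweep then occurs within $b$ resets.

A *failed run* is a sequence of complete trials that starts from an empty $G$ and satisfies (a) and (b). Each of its trials leaves $R$ exactly once, and we say that it *fails at* the pair used. Let $\Phi$ be the set of pairs at which some trial fails. For $e\in\Phi$, let $s(e)$ be its state and $\nu_e$ the number of trials failing at it.

We attach to $e$ a set $W_e$ of *witness trials*. Among the times at which $e$ is played, let $\tau_e$ be the first at which its count, taken just before the play, is largest. Call this count $\mu_e$. If $\mu_e=0$, set $W_e=\emptyset$. Otherwise, let $f_e$ be the first pair in a fixed order such that

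- at time $\tau_e$, it lies at the current component and has count at least $\mu_e$, and
- it does not belong to $\Phi$.

Such a pair exists by (b). Let $W_e$ be the set of trials that contribute to $c(f_e)$ at time $\tau_e$. Write $e\to e'$ if some trial in $W_e$ fails at $e'$.

**Lemma 5.3.** *In a failed run, $|W_e|\ge\nu_e-1$ for every $e\in\Phi$. The relation $\to$ is acyclic, and $e\to e'$ implies $s(e)\leadsto s(e')$. Consequently, a failed run has at most $2^b-1$ trials.*

### 5.2 Labeling Many Failures with One Search

A long failed run must contain many risky pairs linked by $\to$. We use these links to locate the pairs together. The first tool is a test whose cost does not depend on $n$. From here on, the agent knows the bound $b\ge1$.

**Lemma 5.4 (group test).** *Given a failed run and any set $F$ of visited states, one can decide whether $F\subseteq R$ using at most $b(b+1)/2$ labels.*

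Applied to the recorded successors of some pairs at reversible states, the test decides whether any of those pairs is in $\Phi$. In particular, it lets us compute $f_e$ and $W_e$.

The second tool makes the costs of successive searches telescope. For a trial $\sigma=(x_0,x_1,\dots)$ and a state $v$, define $\mathrm{pos}_\sigma(v)=\max\{i:x_i\leadsto v\}$, with value $-1$ if there is no such $i$.

> **Algorithm 2: reviewing a run of $M$ trials**
>
> 1. Let $V$ be the set of visited states, and choose a trial $\sigma$ uniformly.
> 2. Find the last reversible position $i^*$ of $\sigma$ by weighted search, giving each position $i\ge0$ the weight $|\{v\in V:\mathrm{pos}_\sigma(v)=i\}|$ and omitting positions of weight zero. Keep in $V$ only the states with $\mathrm{pos}_\sigma(v)=i^*$. Let $e$ be the pair at which $\sigma$ fails.
> 3. Compute $W_e$. If it is nonempty, choose $\sigma$ uniformly from it and go to step 2.
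> 4. Let $D=\{s:s\leadsto s(e)\}$. Use group tests to find all pairs of $\Phi$ located in $D$, and delete them from the agent's action sets.

**Lemma 5.5.** *On a failed run of $M$ trials, the review deletes a random number $B\ge1$ of pairs, all risky, and*

$$\mathbb E\big[2^{-B}\big]\le \frac{b}{2M}.$$

*Its searches use at most $\log_2 n+2B$ labels in total, and it makes at most $B(4+\lceil\log_2M\rceil)$ group tests.*

### 5.3 Putting the Pieces Together

Fix $1\le k\le b$ and set $M=\lceil b\,2^{b/(k+1)-1}\rceil$. The agent runs $k$ *epochs*. In each, it clears $G$, restarts COUNT for $M$ trials, and reviews them. It then restarts COUNT once more and asks for no further labels. Reported policies use the data from all epochs. A review is abandoned if a step is undefined, a pair recurs in step 2, or the total number of labels would exceed

$$Q_k=k\log_2n+2b+\tfrac12b^2(b+1)\big(4+\lceil\log_2M\rceil\big).$$

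**Theorem 5.6.** *This agent always uses at most $Q_k=k\log_2n+O(b^4)$ labels. There is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathbb E[N_\varepsilon\mathbf 1_{\mathcal E}]\le (kb+1)\,2^{b/(k+1)}.$$

*For the deterministic variant, this holds with $\varepsilon=\delta=0$.*

## 6 Lower Bounds

Throughout this section, $\varepsilon<1/4$, $\gamma\ge1-1/(2n)$, and algorithms may be randomized.

### 6.1 Environments

Our environments are deterministic and consist of $g$ *gadgets* in series, an absorbing trap, and a goal.

- **Gadgets.** Each is a chain of $H$ *blocks*, and each block is a complete binary tree of depth $d\ge1$. A leaf has one action. It leads to the root of the next block, or to the trap if the block is the last.
- **Targets.** Gadget $i$ has one exceptional leaf $z_i$, in block $h_i$. Its action leads instead to the first root of gadget $i+1$, or to the goal if $i=g$.
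- **Goal.** One action returns to the start, which is the first root of gadget 1. Two others are self-loops with rewards $\xi$ and $1-\xi$, where $\xi\in\{0,1\}$. All other rewards are zero.

The reversible states of gadget $i$ are the blocks before $h_i$ and the path to $z_i$ within block $h_i$. The risky pairs are the $gd$ wrong turns off these paths. Both assumptions of Section 3 hold.

### 6.2 Main Results

**Theorem 6.1.** *Let $b\ge1$ and $n\ge2^{b+1}+1$. There is a distribution over deterministic MDPs with $b$ risky pairs under which every algorithm without labels has*

$$\Pr(N_\varepsilon\ge2^b-1)\ge2^{-b-1},\qquad \mathbb E N_\varepsilon\ge\frac{2^b-1}{4},\qquad \mathbb E\,\mathbb I\ge\frac{2^b-1}{8(1-\gamma)}.$$

Hence Theorem 5.1 cannot be improved by even one reset when $\delta<2^{-b-1}$.

With labels, the obstacle is that a query says nothing about $z_i$ unless it lands in block $h_i$. Finding that block takes a whole binary search.

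**Theorem 6.2.** *Let $0\le k<g\le b$ be integers and $0\le Q\le(k+1)(\log_2n-b-4)$. For every algorithm using at most $Q$ labels, some deterministic MDP with at most $n$ states and at most $b$ risky pairs has*

$$\mathbb E N_\varepsilon\ge\frac{(g-k)^2}{16g}\,2^{\lfloor b/g\rfloor}-\frac{g-k}{8}.$$

*This holds even if labels can be requested at any time and for unvisited states.*

Let $N^*(b,n,Q)$ be the minimax value of $\mathbb EN_\varepsilon$ over deterministic MDPs with these bounds.

**Corollary 6.3.** *Fix $b$ and a non-integer $\kappa\in(0,b)$. For all sufficiently large $n$,*

$$\max\Big\{\frac14,\ \frac{2^{b/\lceil\kappa\rceil}}{32\lceil\kappa\rceil}-\frac18\Big\}\ \le\ N^*(b,n,\kappa\log_2n)\ \le\ (\lfloor\kappa\rfloor b+1)\,2^{b/\lceil\kappa\rceil}.$$

So $\mathrm{poly}(b)$ resets are achievable exactly when $\kappa=\Omega(b/\log b)$. Taking $g=2k$ in Theorem 6.2 shows further that $O(b)$ resets require $\kappa=\Omega(b)$.

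### 6.3 Sensitivity to How Mistakes Are Counted

PAINT trains a classifier, which can generalize from one risky pair to others of the same kind. One might hope to replace $b$ in Theorem 5.1 by the number of kinds of mistake. Without labels this is impossible, even for a single kind.

**Proposition 6.4.** *For every $\ell\ge2$ there is a family of deterministic MDPs, in each of which all risky pairs use the same action, with the following property. An agent that knows the family needs only one reset if it may run one binary search. Without labels, it has $\mathbb EN_\varepsilon\ge(\ell-1)/4$ on some member.*

## 7 Discussion

We asked how many resets reversibility labels save. An agent can learn without them in a number of resets that depends only on $b$, but that number is exponential. About $k$ binary searches' worth of labels divides the exponent by $k+1$.

The results have limitations. COUNT must recognize states exactly, and $b$ can be large in a finely discretized task. Under stochastic dynamics our stage lengths are exponential in $n$, so the guarantee concerns supervision and not running time. The bounds with labels leave a gap polynomial in $b$, and they do not resolve budgets within $O(b^4)$ labels of an integer multiple of $\log_2n$. We have not evaluated the algorithms experimentally.

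## A Proofs

### A.1 Planning and Waiting

Set $\alpha=\min\{p/2,\ \varepsilon(1-\gamma)/(2n)\}$ and $m=\lceil\ln(4n^2A/\delta)/(2\alpha^2)\rceil$. Estimate each pair's transitions from its first $m$ plays. Among the pairs played at least $m$ times, let $\mathcal K$ be the largest set such that every estimated successor of a pair in $\mathcal K$ has a pair in $\mathcal K$. The agent reports a policy that is optimal at every state of the estimated MDP on $\mathcal K$, extended arbitrarily elsewhere.

**Lemma A.1.** *With probability at least $1-\delta/2$, every policy reported after a sweep loses at most $\varepsilon/(1-\gamma)$.*

*Proof.* Draw the first $m$ outcomes of each pair in advance. By Hoeffding's inequality, all estimated probabilities are within $\alpha$ of the truth with probability at least $1-\delta/2$. The estimated supports are then exact, so $\mathcal K$ is a sub-MDP of the true MDP.

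By the two assumptions, every state of $R$ has a safe pair. After a sweep, $\mathcal K$ therefore contains all safe pairs, and its optimal return is $J^*$ by Assumption 1. For any policy on $\mathcal K$, subtracting the true and estimated Bellman equations shows that the two values differ by at most $n\alpha/(1-\gamma)^2$. The loss is at most twice this. ∎

Under deterministic dynamics, $m=1$ gives the exact model and zero loss.

Number the stages $j=1,2,\dots$ across all trials and epochs. With $q=(p/A)^n$, stage $j$ uses

$$L=mny_j,\qquad y_j=\big\lceil q^{-1}\ln(2^{j+1}mn^2A/\delta)\big\rceil.$$

The *pocket* of a stage is the set of states reachable in the true MDP from its final state using allowed pairs. Deleted pairs are never allowed.

**Lemma A.2.** *With probability at least $1-\delta/2$, every quiet stage traverses each positive-probability transition of each allowed pair in its pocket at least $m$ times.*

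*Proof.* Repeating a recorded transition inside the current component changes no count and no component. The allowed pairs are therefore fixed during a stage. If a quiet stage stops because no action is allowed, the claim is vacuous.

Condition on the history before stage $j$. Consider the Markov chain that plays uniformly among the allowed pairs for all $L$ steps, staying put where none is allowed. A quiet stage of full length coincides with this chain.

Fix a transition $x$ of an allowed pair. If the chain can reach $x$ from its final state, it can reach $x$ from every earlier state. From any such state it traverses $x$ within $n$ steps with probability at least $q$. Split time into $m$ intervals of length $ny_j$. The probability that $x$ is reachable at the end but is missed in a given interval is at most $e^{-qy_j}$. A union bound over intervals and transitions gives $\delta2^{-j-1}$. Sum over $j$. ∎

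Let $\mathcal E$ be the event that the conclusions of both lemmas hold.

### A.2 Avoiding Irreversible States without Labels

A trial is a walk in $G$, so it cannot leave a component of $G$ and re-enter it. We use the following consequence repeatedly.

> $(*)$ If $f$ is a pair at the current component $Y$, then $c(f)$ is the number of earlier trials that left $Y$ through $f$.

Every trial is finite. There are finitely many new transitions, at most $n$ changes of component between two of them, and at most $i$ consecutive quiet stages in trial $i$.

*Proof of Lemma 5.2.* Assume the conclusion of Lemma A.2. Each component of $G$ lies inside $R$ or is disjoint from it. Consider a quiet stage at level $\theta$, in a component $Y\subseteq R$, that is not a sweep. It visits every state of its pocket $C$, so $C\subseteq Y$. If all safe pairs at $C$ were allowed, Assumption 2 would give $C=R$, and the stage would be a sweep. Hence

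$$\text{some safe pair at }Y\text{ has count at least }\theta+1.\tag{1}$$

Trial $i$ ends with a quiet stage at level $i-1$. By $(*)$, all counts at the current component are at most $i-1$. So (1) fails there, and the component is outside $R$. This proves (a).

If $e$ is played with $c(e)\ge1$, the level is some $\theta\ge c(e)$. The previous stage was quiet at level $\theta-1$, with the same component and counts. Applying (1) to it proves (b).

For the deterministic variant, suppose that $Y\subseteq R$ and no sweep has occurred. If $Y\ne R$, some safe pair leads out of $Y$. If $Y=R$, some safe pair at $Y$ is untried. In both cases there is a safe frontier pair $f$, so the agent does not reset. A risky pair is played only as a frontier pair of least count, so its count is at most $c(f)$. ∎

*Proof of Lemma 5.3.* A transition out of $R$ is never reversed. Just before its last failure, $e$ therefore has count at least $\nu_e-1$. By $(*)$, $|W_e|\ge\mu_e\ge\nu_e-1$.

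Suppose that a trial in $W_e$ fails at $e'$. By $(*)$, it was completed before $\tau_e$. It left the component $Y$ that contains $s(e)$ at time $\tau_e$ through $f_e$, arriving at a state $y\notin Y$. Since $f_e\notin\Phi$, we have $y\in R$, so the trial failed later. Thus $s(e)\leadsto y\leadsto s(e')$ at time $\tau_e$. As $y\notin Y$,

$$\text{at time }\tau_e,\qquad s(e)\leadsto s(e')\quad\text{and}\quad s(e')\not\leadsto s(e).\tag{2}$$

If $\to$ had a cycle, take an arc $e\to e'$ on it with $\tau_e$ largest. Since $G$ only grows, the paths given by (2) for all other arcs are present at time $\tau_e$. Together they give $s(e')\leadsto s(e)$, contradicting (2).

Finally, $\nu_e\le1+|W_e|\le1+\sum_{e':\,e\to e'}\nu_{e'}$. List $\Phi$ so that every arc points to an earlier pair. By induction, the $j$-th pair has $\nu\le2^{j-1}$. The run therefore has at most $2^{|\Phi|}-1\le2^b-1$ trials. ∎

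*Proof of Theorem 5.1.* On $\mathcal E$, if the first $2^b$ trials contained no sweep, they would form a failed run, contradicting Lemma 5.3. Lemma A.1 now gives $N_\varepsilon\le2^b-1$. The same argument applies to the deterministic variant with zero loss. That variant follows a simple path until it next tries a new pair or resets, which gives the bound on steps. ∎

### A.3 Labeling Many Failures with One Search

*Proof of Lemma 5.4.* Assume that $F$ is nonempty. Maintain a set $Z$ of states known to be irreversible, starting with the final states of the trials. Every visited state reaches $Z$ in $G$.

A *separator* is a set of pairs meeting every path in $G$ from $F$ to $Z$. Let $\lambda\ge1$ be the minimum size of a separator, with $\lambda=\infty$ if $F$ meets $Z$. If $F\subseteq R$, the risky pairs form a separator. So if $\lambda>b$, answer no.

Otherwise, write $S(K)$ for the set of states reachable from $F$ without using pairs in $K$. Form a network with unit-capacity arcs from $s$ to $(s,a)$ and infinite-capacity arcs from $(s,a)$ to its recorded successors, with sources $F$ and sinks $Z$. Its closest minimum cut gives a minimum separator $K$ such that $S(K)\subseteq S(K')$ for every minimum separator $K'$. By minimality, each pair of $K$ is located in $S(K)$. Query the states of these pairs, using at most $\lambda$ labels.

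If all are reversible, answer yes. This is correct because each state of $F$ has a path to $Z$, and that path passes through one of the queried states.

Otherwise, add one irreversible queried state $z$ to $Z$ and repeat. A separator of size at most $\lambda$ for the new $Z$ would be a minimum separator $K'$ for the old one. Then $z\in S(K)\subseteq S(K')$, a contradiction. So $\lambda$ strictly increases, and the total cost is at most $1+\dots+b$. ∎

*Proof of Lemma 5.5.* Let $\sigma_1,\dots,\sigma_r$ be the trials searched and $e_1\to\dots\to e_r$ the pairs at which they fail. By Lemma 5.3, these pairs are distinct and are all located in $D$. Hence $r\le B$.

**Cost of the searches.** Let $V_0$ be the initial set $V$, and $V_j$ the set after search $j$. For $i\le j$, the last reversible state $s(e_i)$ of $\sigma_i$ reaches $s(e_j)$. No later state of $\sigma_i$ does, because $s(e_j)\in R$. So $\mathrm{pos}_{\sigma_i}(s(e_j))$ is the last reversible position of $\sigma_i$, and $s(e_j)\in V_j$. In search $j$, the correct position therefore has positive weight $|V_j|$. The total cost is at most

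$$\sum_{j=1}^r\Big(\log_2\frac{|V_{j-1}|}{|V_j|}+2\Big)\le\log_2n+2B.$$

**Number of group tests.** To find $f_e$, test the eligible pairs in order, skipping those already known to be in $\Phi$. Over the review, at most $r$ of these tests pass. Each failed test exposes a new pair of $\Phi$ in the component of $s(e)$, and that pair is located in $D$. Step 3 thus makes at most $2B$ tests.

In step 4, $D\subseteq R$, so each pair of $\Phi$ located in $D$ has a recorded transition out of $D$. Since $D$ is closed under predecessors, each trial leaves it at most once. There are therefore at most $M$ candidate pairs. Test all remaining candidates together. If the test fails, isolate one member of $\Phi$ by halving, remove it, and repeat. This takes at most $1+B(1+\lceil\log_2M\rceil)$ tests. Since $B\ge1$, the stated bound follows.

**Number of deleted pairs.** For the analysis only, *mark* each pair $e$ visited by the walk $e_1,e_2,\dots$ independently with probability $1/\nu_e$. The last pair has $W_e=\emptyset$ and hence $\nu_e=1$, so some pair is marked.

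Let $P(e)$ be the probability of reaching $e$ with no earlier mark. From $e$, the walk moves to $e'$ with probability at most $\nu_{e'}/|W_e|$. Using $|W_e|\ge\nu_e-1$,

$$P(e')\le\frac{\nu_{e'}}M+\sum_{e:\,e\to e'}P(e)\,\frac{\nu_e-1}{\nu_e}\,\frac{\nu_{e'}}{|W_e|}\le\frac{\nu_{e'}}M+\nu_{e'}\sum_{e:\,e\to e'}\frac{P(e)}{\nu_e}.$$

So $u(e)=MP(e)/\nu_e$ satisfies $u(e')\le1+\sum_{e:\,e\to e'}u(e)$. Let $x(e)$ be the number of pairs with a $\to$-path to $e$, including $e$ itself. Induction along a topological order of these pairs gives $u(e)\le2^{x(e)-1}$.

The first mark is at $e$ with probability $u(e)/M$. In that case all $x(e)$ of these pairs have a $\to$-path to $e_r$. They are located in $D$, so $B\ge x(e)$. Therefore

$$\mathbb E[2^{-B}]\le\sum_{e\in\Phi}\frac{u(e)}M2^{-x(e)}\le\frac b{2M}.\qquad∎$$

*Proof of Theorem 5.6.* The label budget is enforced by the algorithm, and $\log_2M=O(b)$.

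Let $\mathcal F_i$ be the event that the first $i$ epochs are failed runs. It is determined before review $i$. On $\mathcal F_i$, the first $i$ reviews delete only risky pairs, at most $b$ in total. By Lemmas 5.4 and 5.5, none of them is abandoned. The deletions preserve $R$ and the safe pairs, so Lemma 5.2 applies to the next epoch.

Let $b_i$ be the number of risky pairs left after review $i$. Lemma 5.5 gives

$$\mathbb E[2^{b_i}\mathbf 1_{\mathcal F_i}]\le\frac b{2M}\,\mathbb E[2^{b_{i-1}}\mathbf 1_{\mathcal F_{i-1}}],\qquad\text{so}\qquad \mathbb E[2^{b_k}\mathbf 1_{\mathcal F_k}]\le2^b\Big(\frac b{2M}\Big)^k\le2^{b/(k+1)}.$$

Now suppose that $\mathcal E$ holds. If $\mathcal F_k$ fails, the first epoch that is not a failed run contains a sweep. If $\mathcal F_k$ holds, the final run has a sweep within $2^{b_k}$ trials by Lemma 5.3. Hence $N_\varepsilon\mathbf 1_{\mathcal E}\le kM+2^{b_k}\mathbf 1_{\mathcal F_k}$. Take expectations and use $M\le b\,2^{b/(k+1)}$. ∎

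### A.4 Lower Bounds

Draw all hidden parameters independently and uniformly. By conditioning on the algorithm's randomness, we may assume that it is deterministic. Let $X$ be the number of resets before the first visit to the goal.

If the goal is at distance $\Delta\le n$ from the start, then $J^*=\gamma^\Delta/(1-\gamma)\ge1/(2(1-\gamma))$. The returns of any fixed policy under $\xi=0$ and $\xi=1$ sum to at most $J^*$. Its loss, averaged over $\xi$, is therefore at least $1/(4(1-\gamma))$. The variable $X$ does not depend on $\xi$, and neither does $\pi_j$ when $X>j$. It follows that

$$\Pr(N_\varepsilon>j)\ge\tfrac12\Pr(X>j),\qquad \mathbb EN_\varepsilon\ge\tfrac12\mathbb EX,\qquad \mathbb E\,\mathbb I\ge\frac{\mathbb EX}{4(1-\gamma)}.\tag{3}$$

*Proof of Theorem 6.1.* Take $g=H=1$ and $d=b$. Until the target's action is played, the interaction is the same as if there were no target. Each trial plays at most one leaf, so $\Pr(X\le j)\le(j+1)2^{-b}$. This gives $\Pr(X>2^b-2)\ge2^{-b}$ and $\mathbb EX\ge(2^b-1)/2$. Apply (3). ∎

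*Proof of Theorem 6.2.* Take $d=\lfloor b/g\rfloor$, $t=\lfloor\log_2n-b-4\rfloor$ and $H=g2^{t+1}$. Since $d\le b-g+1$, the number of states is at most $gH2^{d+1}\le ng^22^{-g-1}\le n$.

By (3), we may assume that $X$ is finite. Let $X_i$ count the trials that enter gadget $i$ before the trial in which its target is first played. Such a trial passes all earlier gadgets and enters no later one, so $X\ge\sum_iX_i$.

Let $I_i$ be the event that at most $t$ queries concern states of gadget $i$. Since $Q<(k+1)(t+1)$, at least $g-k$ of these events always hold. We claim that for every integer $u\ge1$,

$$\Pr(I_i\text{ and }X_i<u)\le 2^t/H+u2^{-d}.\tag{4}$$

Fix all parameters except $(h_i,z_i)$. This fixes all labels outside gadget $i$. For each $h$, define a *reference run* in which gadget $i$ has no target, and a query there is answered "reversible" exactly when its block precedes $h$. Stop this run if the algorithm becomes undefined. The true run with parameters $(h,z)$ agrees with the reference run until it queries block $h$ or plays leaf $z$ of that block.

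Reference runs for different $h$ differ only through binary answers. Their first $t$ queries to gadget $i$ therefore form a decision tree with fewer than $2^t$ query nodes. So for all but at most $2^t$ values of $h$, the reference run for $h$ does not query block $h$ among these $t$ queries.

Take such an $h$. On $I_i$, the true run agrees with the reference run until the target is played. Then $X_i<u$ forces $z$ to be a leaf of block $h$ that the reference run plays in one of its first $u$ trials entering gadget $i$. There are at most $u$ such leaves, which proves (4).

Put $a=(g-k)/2$ and $\beta=g2^{-d}$. Summing (4) over $i$ gives

$$\sum_i\Pr(X_i\ge u)\ge g-k-\tfrac12-\beta u\ge a-\beta u.$$

The trapezoid rule overestimates the integral of the convex function $(a-\beta u)_+$, so

$$\mathbb EX\ge\sum_{u\ge1}(a-\beta u)_+\ge\frac{a^2}{2\beta}-\frac a2.$$

By (3), the stated bound holds on average over the environments, and hence for one of them. ∎

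*Proof of Corollary 6.3.* Let $k=\lfloor\kappa\rfloor$. For large $n$, the budget $\kappa\log_2n$ lies between $k\log_2n+O(b^4)$ and $(k+1)(\log_2n-b-4)$. The upper bound is Theorem 5.6, or Theorem 5.1 if $k=0$. The main lower bound is Theorem 6.2 with $g=k+1$. Finally, $\pi_0$ is reported before any label is given. On the tree of Theorem 6.1, (3) therefore gives $\Pr(N_\varepsilon>0)\ge\frac12(1-2^{-b})\ge\frac14$. ∎

*Proof of Proposition 6.4.* Use a binary tree with one level for each two-element subset $\{i,j\}$ of $\{1,\dots,\ell\}$. The actions at that level are $i$ and $j$. Choose a hidden action $z$ uniformly. A leaf leads to the goal of Section 6.1 if its path avoids $z$, and to the trap otherwise. A node is reversible exactly when its path avoids $z$, so every risky pair uses action $z$.

With labels, the first trial either reaches the goal or fails, and in the latter case one binary search reveals $z$. The agent thus reaches the goal and learns $\xi$ within one reset.

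Without labels, each root-to-leaf path uses one action from every two-element subset, so it avoids at most one action. Each trial therefore tests at most one value of $z$. This gives $\Pr(X\le j)\le(j+1)/\ell$ and $\mathbb EX\ge(\ell-1)/2$. Apply (3). ∎
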